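# Bottlenecks of High Dimensional Linear Gaussians: Isoperimetry along a Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a stable linear system with isotropic Gaussian noise can stay trapped in a region of its state space. Equivalently, we ask for the conductance $\Phi$ of this generally non-reversible Markov chain. The answer is a deterministic *steering time* $k^*$, the number of steps a bounded control needs to reach any point of the stationary ellipsoid. For every stable matrix in every dimension,
$$\frac1{k^*}\le \Phi\le \frac{9\sqrt{\log(2k^*)}}{k^*}.$$
The lower bound is attained, and the logarithm in the upper bound is necessary. The lower bound follows from an exact extension of Borell's noise stability theorem: along a Gaussian chain with matrix correlations, half-spaces that turn with time minimize the expected number of boundary crossings, as long as the total turning angle is at most $\pi/2$. As an application, a large Jordan block of size $m$ with eigenvalue $\lambda\neq0$ has conductance of order $(1-|\lambda|)/m$, the smallest order possible for its dimension and spectral radius. Orthogonal sums of such blocks have no further bottleneck between their invariant subspaces.

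## I. Introduction

Learning from one trajectory requires the trajectory to move through its state space. Naeem [1] argued that in high dimensions this can be slow even when the spectral radius is well below one. In that account, large invariant subspaces hold the state for a long time and are separated by bottlenecks. The holding time is measured by the *first contractive hitting time* $\hat k=\min\{k:\|A^k\|<1\}$, for which [1] gives the estimate $m\log m/\log(1/|\lambda|)$ on a Jordan block of size $m$. The bottlenecks themselves are described only informally.

We take the word literally and ask two questions. Among all measurable regions, how narrow is the narrowest bottleneck of a stable linear Gaussian system? Does it lie between invariant subspaces?

Existing tools do not settle these questions. Cheeger's inequality [2] determines conductance from a spectral gap only up to a square. The singular value gaps studied in [3]–[5] govern relaxation times and variances of non-reversible chains, which are different quantities. Borell's theorem [6] solves the problem for $A=rI$ with $r\ge0$. Its matrix version [7, Cor. 5.2] uses only the largest correlation between two consecutive states, which is exponentially close to one for a large Jordan block. Applying it to a sub-trajectory can still lose a power of the dimension, whichever gap is used (Remark 10). Neeman's extension to several vectors [8] assumes that all cross-covariances are multiples of the identity.

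To our knowledge, this paper gives the first dimension-free characterization of conductance for general stable linear Gaussians. The main observation is that the expected number of crossings depends only on the laws of consecutive pairs of states. We may therefore replace the trajectory by any process with the same pairs. We build this process adaptively, so that the events at its two ends decorrelate as much as possible. For $A=rI$ a fixed rotation does this, which is the argument of Kindler and O'Donnell [9]. To analyse the adaptive construction we use the function and Hessian identity of Mossel and Neeman [10], in a martingale argument similar to Eldan's [11].

Section II fixes notation. Section III proves the isoperimetric inequality along a trajectory, and Section IV derives the characterization of conductance. Section V treats invariant subspaces and Jordan blocks. Section VI constructs a system for which the logarithm is needed, and Section VII concludes.

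## II. Notation and Preliminaries

*1) Notation.* We write $\|\cdot\|$ for Euclidean and operator norms, and $\rho(A)$ for the spectral radius. The standard Gaussian measure is $\gamma$. Its one-dimensional density and distribution function are $\varphi$ and $\Psi$. Logarithms are natural, and $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

We study the stationary chain
$$x_{t+1}=Ax_t+w_t,\qquad \rho(A)<1,\qquad w_t\sim\mathcal N(0,I_n)\ \text{i.i.d.}$$
Its covariance solves $P=APA^\top+I$. Put $y_t=P^{-1/2}x_t$ and $T=P^{-1/2}AP^{1/2}$. Then
$$(y_{t-1},y_t)\sim\mathcal N(0,K),\qquad K=\begin{pmatrix}I&T^\top\\ T&I\end{pmatrix},\qquad TT^\top=I-P^{-1}.\tag{1}$$
In particular $\|T\|<1$. Every $T$ with $\|T\|<1$ arises in this way: if $Q=(I-TT^\top)^{1/2}$ and $A=Q^{-1}TQ$, then $P=Q^{-2}$.

*2) Conductance.* For a Borel set $S$ with $0<\gamma(S)<1$, let
$$\Phi_S=\frac{\mathbb P(y_0\in S,\ y_1\notin S)}{\gamma(S)(1-\gamma(S))},\qquad \Phi(A)=\inf_S\Phi_S.$$
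Stationarity gives $\Phi_S=\Phi_{S^c}$. By the ergodic theorem, the average duration of a visit to $S$ is $\gamma(S)/\mathbb P(y_0\in S,y_1\notin S)$. The supremum of this duration over sets of measure at most $1/2$ therefore lies between $1/\Phi(A)$ and $2/\Phi(A)$.

Integrating over the level sets of a nonconstant $F\in L^1(\gamma)$ gives
$$\Phi(A)\le\frac{\mathbb E|F(y_1)-F(y_0)|}{\mathbb E|F(y)-F(y')|},\qquad y,y'\sim\gamma\ \text{independent}.\tag{2}$$

*3) Noise stability.* Let $\beta\in(0,\pi/2]$ and $r=\cos\beta$. Let $X,Y$ be standard normal variables with correlation $r$ and joint density $\varphi_r$. For $\xi=\Psi^{-1}(p)$ and $\zeta=\Psi^{-1}(q)$, define
$$B_\beta(p,q)=\mathbb P\big(1_{X\le\xi}\ne1_{Y\le\zeta}\big)=p+q-2\,\mathbb P(X\le\xi,Y\le\zeta).$$
This function is 1-Lipschitz in each argument and equals $|p-q|$ on $\{0,1\}^2$. Differentiating $\partial_pB_\beta=1-2\Psi\big((\zeta-r\xi)/\sqrt{1-r^2}\big)$ gives the identity of [10]:
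$$\partial_p^2B_\beta=\frac{2r\varphi_r(\xi,\zeta)}{\varphi(\xi)^2},\qquad \partial_q^2B_\beta=\frac{2r\varphi_r(\xi,\zeta)}{\varphi(\zeta)^2},\qquad \partial_p\partial_qB_\beta=-\frac{2\varphi_r(\xi,\zeta)}{\varphi(\xi)\varphi(\zeta)}.\tag{3}$$

We shall extend the following result. It is not used in our proofs.

**Theorem 1** ([6], [7]). *If $\cos\beta=\|T\|$, then all Borel sets $S_0,S_1$ satisfy*
$$\mathbb P\big(1_{S_0}(y_0)\ne1_{S_1}(y_1)\big)\ge B_\beta\big(\gamma(S_0),\gamma(S_1)\big).$$

## III. Extending Isoperimetry to a Trajectory via Adaptive Coupling

### A. Turning Angles and Reachable Sets

For $u,v\in\mathbb R^n$, let $d(u,v)$ be the $L^2$ distance between $\langle u,y_0\rangle$ and $\langle v,y_1\rangle$:
$$d(u,v)^2=\|u\|^2+\|v\|^2-2\langle v,Tu\rangle .$$
For unit vectors, the angle between these two random variables is $\theta(u,v)=\arccos\langle v,Tu\rangle$, and $d\le\theta$. Define the *turning angle* $L_k$ and its unnormalized counterpart $D_k$ by
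$$L_k=\min_{\|v_0\|=\dots=\|v_k\|=1}\ \sum_{t=1}^k\theta(v_{t-1},v_t),\qquad D_k(a,b)=\inf_{v_0=a,\ v_k=b}\ \sum_{t=1}^kd(v_{t-1},v_t).$$
Set $L_0=0$. Splitting a path, and using the triangle inequality for angles in $L^2$, gives
$$L_{j+k}\ge L_j+L_k,\qquad L_k\ge\arccos\|T^k\|.\tag{4}$$

Let $\mathcal K=\{\omega\in\mathbb R^{2n}:\omega^\top K^{-1}\omega\le1\}$. Call a deterministic path $h_0,\dots,h_k$ *admissible* if $(h_{t-1},h_t)\in\mathcal K$ for every $t$.

Let $\mathcal C_k$ be the compact set of covariance matrices of vectors $(Y_0,\dots,Y_k)$ in which every consecutive pair has covariance $K$. For $C\in\mathcal C_k$, the block $C_{k0}$ is the cross-covariance of $Y_k$ and $Y_0$.

**Theorem 2.** *For $k\ge1$ and $\beta\in(0,\pi/2]$, the following are equivalent.*

1. *$L_k\ge\beta$.*
2. *$D_k(a,b)^2\ge\|a\|^2+\|b\|^2-2\|a\|\|b\|\cos\beta$ for all $a,b$.*
3. *$D_k(a,b)\ge\|b\|\sin\beta$ for all $a,b$.*
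4. *Every point of norm at most $\sin\beta$ is the endpoint $h_k$ of an admissible path with $h_0=0$.*

*When they hold, for each $a,b\in\mathbb R^n$ there is $C\in\mathcal C_k$ with*
$$b^\top C_{k0}\,a\le\|a\|\|b\|\cos\beta.\tag{5}$$

*Proof.* (1 ⇒ 2) Take a path $v_0=a,\dots,v_k=b$. If some $v_t$ vanishes, its length is at least $\|a\|+\|b\|$, because $d(u,v)\ge\big|\|u\|-\|v\|\big|$.

Otherwise, the angles $\theta_t$ between consecutive normalized vectors sum to at least $\beta$. Choose $\theta_t'\in[0,\theta_t]$ with sum $\beta$, and put $z_t=\|v_t\|e^{i(\theta_1'+\dots+\theta_t')}$. Then $d(v_{t-1},v_t)\ge|z_t-z_{t-1}|$. The length is thus at least $|z_k-z_0|$, which is the required bound.

(2 ⇒ 3) Minimize the right side over $\|a\|$.

(3 ⇒ 1) Suppose $L_k<\beta$. Let $u_0,\dots,u_k$ attain $L_k$, and let $\phi_t$ be the sum of the first $t$ angles. For $v_t=u_t\cos L_k/\cos\phi_t$, the law of cosines gives
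$$d(v_{t-1},v_t)=\cos L_k\,(\tan\phi_t-\tan\phi_{t-1}).$$
These terms sum to $\sin L_k<\sin\beta$, while $\|v_k\|=1$. This contradicts statement 3.

(3 ⇔ 4) We have $d(u,v)=\max_{(h,h')\in\mathcal K}(\langle v,h'\rangle-\langle u,h\rangle)$. Insert this into $D_k$, with one pair $(h_{t-1},h_t')$ for each $t$. The objective is affine in each group of variables and $\mathcal K^k$ is compact and convex, so the minimax theorem applies. The infimum over an interior $v_t$ is $-\infty$ unless $h_t'=h_t$. Hence
$$D_k(a,b)=\max_{h\ \text{admissible}}\big(\langle b,h_k\rangle-\langle a,h_0\rangle\big).\tag{6}$$
A second application of minimax shows that $b\mapsto\inf_aD_k(a,b)$ is the support function of the compact convex set $\{h_k:h\text{ admissible},\ h_0=0\}$. This proves the equivalence.

To prove (5), let $h$ attain (6) and put $\omega_t=(h_{t-1},h_t)$. The matrix $K-\omega_t\omega_t^\top$ is positive semidefinite, with diagonal blocks $I-h_{t-1}h_{t-1}^\top$ and $I-h_th_t^\top$. These blocks agree where consecutive pairs overlap. There is therefore a centered Gaussian Markov chain $(Y_t')$ with these pair covariances.

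Let $Z$ be an independent standard normal variable, and put $Y_t=Y_t'+Zh_t$. The covariance $C$ of $(Y_t)$ lies in $\mathcal C_k$, and
$$\|a\|^2+\|b\|^2-2b^\top C_{k0}a=\operatorname{Var}\big(\langle b,Y_k\rangle-\langle a,Y_0\rangle\big)\ge D_k(a,b)^2.$$
Statement 2 now gives (5). ∎

### B. Turning Half-Spaces Minimize Crossings

The coupling in (5) handles only one pair of directions. To handle arbitrary sets, we generate the randomness in small increments and choose the directions again before each increment.

**Theorem 3.** *Let $k\ge1$ and $\beta=\min(L_k,\pi/2)$. For all Borel sets $S_0,\dots,S_k\subset\mathbb R^n$,*
$$\sum_{t=1}^k\mathbb P\big(1_{S_{t-1}}(y_{t-1})\ne1_{S_t}(y_t)\big)\ \ge\ B_\beta\big(\gamma(S_0),\gamma(S_k)\big).\tag{7}$$
*If $L_k\le\pi/2$, then half-spaces attain equality for any prescribed values of $\gamma(S_0),\gamma(S_k)\in(0,1)$.*

*Proof.* **Smoothing.** Write $B=B_\beta$ and $r=\cos\beta$, and fix $\varepsilon>0$. Choose smooth functions $f,g$ within $\varepsilon$ of $1_{S_0},1_{S_k}$ in $L^1(\gamma)$. We take them constant outside a compact set, with values in a compact subinterval of $(0,1)$. For $s\in[0,1]$, put
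$$f_s(y)=\int f(y+\sqrt{1-s}\,z)\,d\gamma(z),$$
and define $g_s$ in the same way. Both solve $(\partial_s+\frac12\Delta)u=0$. The function $H(s,y,y')=B(f_s(y),g_s(y'))$ has bounded derivatives of every order.

**The coupling.** Fix an integer $N$ and an ordered finite $N^{-1/2}$-net of $\mathcal C_k$. Starting from zero, we build $Y=(Y_0,\dots,Y_k)$ in $N$ steps. At step $i=0,\dots,N-1$, put $s=i/N$ and use the current value of $Y$ to define
$$\xi=\Psi^{-1}(f_s(Y_0)),\quad \zeta=\Psi^{-1}(g_s(Y_k)),\quad a=\frac{\nabla f_s(Y_0)}{\varphi(\xi)},\quad b=\frac{\nabla g_s(Y_k)}{\varphi(\zeta)}.$$
Choose the first $C$ in the net that minimizes $b^\top C_{k0}a$. Add to $Y$ an increment with conditional law $\mathcal N(0,C/N)$.

Whichever $C$ is chosen, the increment of $(Y_{t-1},Y_t)$ has conditional law $\mathcal N(0,K/N)$. After $N$ steps, every consecutive pair therefore has exactly the law $\mathcal N(0,K)$. By the union bound, the left side of (7) is at least
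$$\mathbb P\big(1_{S_0}(Y_0)\ne1_{S_k}(Y_k)\big)=\mathbb E\,B\big(1_{S_0}(Y_0),1_{S_k}(Y_k)\big)\ge\mathbb E\,B\big(f(Y_0),g(Y_k)\big)-2\varepsilon.\tag{8}$$

**The drift.** Apply Taylor's formula to one step of $H(s,Y_0,Y_k)$. The diagonal blocks of $C$ equal $I$, so the time derivatives of $f_s,g_s$ cancel their Laplacians. By (3), the conditional expected increment is
$$\frac{\varphi_r(\xi,\zeta)}{N}\Big(r\|a\|^2+r\|b\|^2-2b^\top C_{k0}a\Big)+O(N^{-3/2}),$$
uniformly in the step and the current state. The vectors $a,b$ are bounded. By (5), the bracket is at least $r(\|a\|-\|b\|)^2-O(N^{-1/2})$. Summing over the steps gives
$$\mathbb E\,B\big(f(Y_0),g(Y_k)\big)\ge B\Big(\int f\,d\gamma,\int g\,d\gamma\Big)-O(N^{-1/2}).$$
Combine this with (8), let $N\to\infty$, and then let $\varepsilon\to0$. This proves (7).

**Equality.** Suppose $L_k\le\pi/2$, and let $p,q$ be the prescribed measures. Let $v_0,\dots,v_k$ attain $L_k$, with partial angle sums $\phi_t$. Put $u_t=(\cos\phi_t,\sin\phi_t)\in\mathbb R^2$. Since $0<L_k<\pi$, there is $c\in\mathbb R^2$ with $\langle u_0,c\rangle=\Psi^{-1}(p)$ and $\langle u_k,c\rangle=\Psi^{-1}(q)$. Define
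$$S_t=\{y:\langle v_t,y\rangle\le\langle u_t,c\rangle\}.$$
Let $G$ be standard Gaussian in $\mathbb R^2$. The $t$-th term of (7) equals the probability that $\langle u_{t-1},G-c\rangle$ and $\langle u_t,G-c\rangle$ have different signs. The vectors $u_t$ turn monotonically through an angle less than $\pi$, so almost surely there is at most one sign change. The sum is thus the probability that the first and last signs differ, which is $B_{L_k}(p,q)$. ∎

**Remark 4.** Theorem 1 is the case $k=1$. The same proofs allow a different matrix $T_t$, with $\|T_t\|<1$, at each step. They also cover any positive definite noise covariance, since a linear change of coordinates makes the noise isotropic.

## IV. Stable Dynamical Systems and the Steering Time

Consider the noiseless control system
$$\bar x_{t+1}=A\bar x_t+u_t,\qquad \bar x_0=0,\qquad \bar x_t^\top P^{-1}\bar x_t+\|u_t\|^2\le1.\tag{9}$$
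The *steering time* $k^*(A)$ is the least $k$ such that every point of the ellipsoid $\{x:x^\top P^{-1}x\le1\}$ can be reached in $k$ steps.

Put $h_t=P^{-1/2}\bar x_t$ and $\omega=(h_t,h_{t+1})$. Block inversion and (1) give
$$\omega^\top K^{-1}\omega=\|h_t\|^2+\|P^{1/2}(h_{t+1}-Th_t)\|^2=\bar x_t^\top P^{-1}\bar x_t+\|u_t\|^2.$$
Thus (9) describes exactly the admissible paths from the origin. By Theorem 2,
$$k^*(A)=\min\{k:L_k\ge\pi/2\},\tag{10}$$
which is finite by (4).

**Theorem 5.** *For every $n$ and every $A\in\mathbb R^{n\times n}$ with $\rho(A)<1$,*
$$\frac1{k^*(A)}\le\Phi(A)\le\frac{9\sqrt{\log(2k^*(A))}}{k^*(A)}.$$

*Proof.* Write $k=k^*(A)$. Apply Theorem 3 with every $S_t$ equal to $S$. Here $\beta=\pi/2$, so (7) reads
$$2k\,\mathbb P(y_0\in S,y_1\notin S)\ge2\gamma(S)(1-\gamma(S)).$$
This is the lower bound.

For the upper bound, we turn a moving direction into a fixed test function. By (10), there are unit vectors $v_0,\dots,v_{k-1}$ whose angles sum to less than $\pi/2$. Put
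$$\sigma=\sqrt{2\log(2k)},\qquad \ell_v(y)=e^{\sigma\langle v,y\rangle-\sigma^2/2},\qquad F=\frac1k\sum_{t=0}^{k-1}\ell_{v_t}.$$
Write $(y_0,y_1)=K^{1/2}G$ with $G$ standard Gaussian. For unit $u,v$, the variables $\ell_u(y_0)$ and $\ell_v(y_1)$ are the likelihood ratios of two translates of $G$. Their means are at distance $\delta=\sigma d(u,v)$. Hence
$$\mathbb E|\ell_v(y_1)-\ell_u(y_0)|=4\Psi(\delta/2)-2\le\sqrt{2/\pi}\;\sigma\,\theta(u,v).$$
In $F(y_1)-F(y_0)$, pair $\ell_{v_t}(y_1)$ with $\ell_{v_{t-1}}(y_0)$. Two terms remain unpaired, each of mean one. Therefore
$$\mathbb E|F(y_1)-F(y_0)|\le\frac{2+\sqrt{\pi\log(2k)}}{k}.$$

Let $E=\{y:\max_t\langle v_t,y\rangle>\sigma\}$. Then $\gamma(E)\le\frac k2e^{-\sigma^2/2}=\frac14$, while $\int_E\ell_{v_t}\,d\gamma\ge\frac12$ for each $t$. Since $F$ has mean one, Jensen's inequality gives
$$\mathbb E|F(y)-F(y')|\ge\int|F-1|\,d\gamma\ge2\int_E(F-1)\,d\gamma\ge\frac12.$$
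By (2), $\Phi(A)\le\big(4+2\sqrt{\pi\log(2k)}\big)/k\le9\sqrt{\log(2k)}/k$. ∎

**Remark 6.** The lower bound is attained for every value of $k^*$. The scalar system $A=\cos(\pi/2k)$ has $k^*=k$, and a half-line starting at the origin has $\Phi_S=1/k$.

## V. Bottlenecks and the Structure of Invariant Subspaces

The steering time of an orthogonal sum is exactly that of its slowest part. It also obeys a bound that involves neither $\|A\|$ nor the conditioning of an eigenbasis.

**Theorem 7.** *Let $A\in\mathbb R^{n\times n}$ be stable.*

1. *If $A=A_1\oplus\dots\oplus A_L$ is an orthogonal direct sum, then $k^*(A)=\max_ik^*(A_i)$.*
2. *We always have $k^*(A)\le8n/(1-\rho(A))$. Consequently $\Phi(A)\ge(1-\rho(A))/(8n)$.*

*Proof.* 1) The matrices $P$ and $T$ split into the same blocks as $A$. Restricting the vectors $v_t$ to one block shows that $k^*(A)\ge k^*(A_i)$.

Conversely, let $k=\max_ik^*(A_i)$. The quantity $d^2$ is additive over blocks. Minkowski's inequality and statement 3 of Theorem 2 give
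$$D_k(a,b)^2\ge\sum_iD_k^{(i)}(a_i,b_i)^2\ge\sum_i\|b_i\|^2=\|b\|^2,$$
where $D_k^{(i)}$ belongs to block $i$. Theorem 2 then gives $L_k\ge\pi/2$.

2) We need to bound the powers of the contraction $T$ by its spectrum. Bounds of this type are classical [12], [13], and we include a short derivation. For $|z|=1$, put
$$M(z)=\sum_{j\ge0}z^jT^j+\sum_{j\ge1}z^{-j}(T^\top)^j=(I-zT)^{-1}(I-TT^\top)(I-\bar zT^\top)^{-1}\succeq0.$$
In terms of the eigenvalues $\lambda_i$ of $A$,
$$\operatorname{tr}M(z)=\sum_i\operatorname{Re}\frac{1+z\lambda_i}{1-z\lambda_i}\le\Lambda:=\frac{2n}{1-\rho(A)}.$$
Thus $M(z)^2\preceq\Lambda M(z)$. The mean of $M$ over the circle is $I$, so Parseval's identity gives
$$(j+1)\|T^jv\|^2\le\sum_{i\ge0}\|T^iv\|^2\le\Lambda\|v\|^2.$$
For $j=\lceil2\Lambda\rceil-1$ we get $\|T^j\|\le1/\sqrt2$. By (4), $L_{2j}\ge\pi/2$, so $k^*\le4\Lambda$. The bound on $\Phi$ follows from Theorem 5. ∎

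Jordan blocks attain this bound up to a constant. Let $J_m(\lambda)$ have $\lambda$ on the diagonal and ones on the subdiagonal. It acts on $\mathbb R^m$ if $\lambda$ is real, and on $\mathbb C^m=\mathbb R^{2m}$ otherwise. Define
$$\tau(1,\lambda)=\frac1{\sqrt{1-|\lambda|}},\qquad \tau(m,\lambda)=\frac m{1-|\lambda|}\quad(m\ge2).$$
We exclude nearly nilpotent blocks by assuming
$$m(1-|\lambda|)^{m-1}\le1.\tag{11}$$
This holds if $m=1$, if $|\lambda|\ge1/2$, or if $|\lambda|\ge(\log m)/(m-1)$.

**Theorem 8.** *Let $A=\bigoplus_iJ_{m_i}(\lambda_i)$ be an orthogonal sum of stable blocks satisfying (11). Then*
$$\frac1{\Phi(A)}\asymp k^*(A)\asymp\max_i\tau(m_i,\lambda_i).$$
*The constants do not depend on the number of blocks, their sizes or their eigenvalues.*

*Proof.* Sets that depend on one block give $\Phi(A)\le\min_i\Phi(J_{m_i}(\lambda_i))$. By Theorems 5 and 7, it suffices to prove $k^*=O(\tau)$ and $\Phi=O(1/\tau)$ for a single block. Put $\epsilon=1-|\lambda|$.

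For $m\ge2$, the bound on $k^*$ is part 2 of Theorem 7. For $m=1$, it follows from $L_k\ge k\arccos|\lambda|\ge k\sqrt{2\epsilon}$.

**Reduction to $\lambda\ge0$.** We show below that $J_m(|\lambda|)$ has a unit vector $v$ with $d(v,v)\le68/\tau$. Write $\lambda=\omega|\lambda|$ with $|\omega|=1$. A diagonal unitary change of basis turns $J_m(\lambda)$ into $\omega J_m(|\lambda|)$. The pair $(y_0,\bar\omega y_1)$ then consists of one copy, or two independent copies, of the pair for $J_m(|\lambda|)$. For $F(y)=|v^\top y|$, the numerator in (2) is at most $\sqrt2\,d(v,v)$. The denominator is one of two positive absolute constants. Hence $\Phi=O(1/\tau)$.

For $m=1$ we have $d(1,1)=\sqrt{2\epsilon}$. Now assume $m\ge2$ and $\lambda\ge0$.

**Variances.** Rescale the coordinates by $z_t(j)=\epsilon^{j-1}x_t(j)$, and set $z_t(0)=0$. Then
$$z_{t+1}(j)=(1-\epsilon)z_t(j)+\epsilon z_t(j-1)+\epsilon^{j-1}w_t(j).\tag{12}$$
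Let $p_t(l)=\binom tl\epsilon^l(1-\epsilon)^{t-l}$ and $q_{i,t}(c)=\sum_{j=i}^mc_jp_t(j-i)$. Iterating (12) into the past gives
$$\operatorname{Var}\langle c,z_0\rangle=\sum_{i=1}^m\epsilon^{2i-2}\sum_{t\ge0}q_{i,t}(c)^2.\tag{13}$$
The negative binomial identities are $\sum_tp_t(l)=1/\epsilon$ and $\sum_t(t+1)p_t(l)=(l+1)/\epsilon^2$. The first, with Cauchy–Schwarz, gives
$$\sum_tq_{i,t}(c)^2\le\|c\|^2/\epsilon.\tag{14}$$
Suppose $c$ is nonnegative and supported on $j\ge i$. Then $\sum_tq_{i,t}(c)=\|c\|_1/\epsilon$ and $\sum_t(t+1)q_{i,t}(c)\le m\|c\|_1/\epsilon^2$. At least half of the first sum therefore comes from indices with $t+1\le2m/\epsilon$. By Cauchy–Schwarz,
$$\sum_tq_{i,t}(c)^2\ge\frac{\|c\|_1^2}{8m\epsilon}.\tag{15}$$

**A slow direction.** Let $m_0=\lceil m/2\rceil$ and $W=\sum_{i\le m_0}\epsilon^{2i-2}$, so that $\sum_{i\le m}\epsilon^{2i-2}\le2W$. Take the tent
$$b_j=\max\{0,\min(j-m_0,\ m+1-j)\}.$$
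It satisfies $b_j\le m/2$ and $\|b\|_1=\lfloor(m+1-m_0)^2/4\rfloor\ge m^2/16$. By (13) and (15),
$$\operatorname{Var}\langle b,z_0\rangle\ge\frac{Wm^3}{2048\,\epsilon}.$$
Put $c_j=b_{j+1}-b_j$, so that $\|c\|^2\le m$. By (12),
$$\langle b,z_1-z_0\rangle=\epsilon\langle c,z_0\rangle+\sum_{j>m_0}b_j\epsilon^{j-1}w_0(j).$$
The two terms are independent. Using (13), (14) and then (11),
$$\operatorname{Var}\langle b,z_1-z_0\rangle\le2Wm\epsilon+\tfrac14m^2\epsilon^mW\le\tfrac94Wm\epsilon.$$
Let $\langle v,y_t\rangle$ be $\langle b,z_t\rangle$ normalized to unit variance. Then $d(v,v)^2\le4608\,\epsilon^2/m^2$, so $d(v,v)\le68/\tau$. ∎

**Remark 9.** Theorem 8 confirms the claim in [1] that large blocks trap the state, with two changes. The longest average visit is linear in the block size, without a logarithm. Also, a region defined within a single block is already optimal up to a constant, so no narrower bottleneck lies between blocks.

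The time $\hat k$ bounds the trapping time in neither direction. For $A=\lambda I$ we have $\hat k=1$ and $1/\Phi\asymp(1-|\lambda|)^{-1/2}$. For $A=J_m(0)$ we have $\hat k=m$ and $P=\operatorname{diag}(1,\dots,m)$, so (1) and (4) give $1/\Phi\le k^*\le\lceil\frac\pi2\sqrt m\rceil$. The second example also shows that some condition like (11) is needed.

**Remark 10.** Sub-trajectories cannot replace Theorem 3. Applying Theorem 1 to $(y_0,y_k)$, followed by a union bound, gives $\Phi_S\ge\frac2{\pi k}\arccos\|T^k\|$ when $\gamma(S)=1/2$. Consider
$$A=J_m(1/2)\oplus[\cos(1/m)],$$
for which $\Phi(A)\asymp1/m$.

The covariance $P_1$ of the first block satisfies $\|P_1\|\ge4^{m-2}/m$, by (13) and (15) with $c=e_m$. For $k\le m$, therefore,
$$1-\|T^k\|^2\le\frac{\sum_{j<k}\|J_m(1/2)\|^{2j}}{\|P_1\|}\le16m\,(9/16)^m.$$
For $k>m$, the second block gives $1-\|T^k\|^2\le k/m^2$. The sub-trajectory bound is thus $O(m^{-3/2})$ for every choice of $k$.

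## VI. A Case Study in Which the Logarithm Is Necessary

The next example shows that the upper bound in Theorem 5 has the right order. It also shows that fixed half-spaces can miss the narrowest bottleneck by a polynomial factor.

The proof adapts the argument of Kahn, Kalai and Linial [14]. The same factor $\sqrt{\log n}$ appears for Gaussian influences in [15]. We use Nelson's hypercontractive inequality [16] in the form
$$\sum_\nu2^{-|\nu|}\hat g(\nu)^2\le\|g\|_{L^{3/2}(\gamma)}^2.\tag{16}$$
Here $\hat g(\nu)$ are the coefficients of $g$ in the orthonormal Hermite basis, and $|\nu|$ is the total degree.

**Theorem 11.** *For all sufficiently large $n$ there is a stable $A\in\mathbb R^{n\times n}$ with*
$$\Phi(A)\asymp\frac{\sqrt{\log(2k^*(A))}}{k^*(A)}\asymp\frac{\sqrt{\log n}}{n^2}.$$
*For this system, every set determined by one linear functional has $\Phi_S\ge n^{-3/2}/(2\pi)$.*

*Proof.* Let $R$ be the cyclic shift $Re_j=e_{j+1}$, with indices modulo $n$. Let $N_j(\theta)$ be the diagonal matrix with $\cos\theta$ in position $j$ and ones elsewhere. Put
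$$\alpha=\frac\pi{2n},\qquad T_0=RN_1(\alpha),\qquad T=\cos(\alpha/n)\,T_0.$$
Note that $T_0^n=(\cos\alpha)I$. Since $\|T\|<1$, Section II provides a corresponding $A$.

**Steering time.** Along the path $v_t=R^te_2$, the angle at step $t$ is $\alpha/n$ unless $n$ divides $t$. In that case it is at most $\alpha+\alpha/n$. Thus $L_k\le\pi k/n^2$ and $k^*\ge n^2/2$. By Theorem 5, the first claim follows once we prove $\Phi(A)\ge c\sqrt{\log n}/n^2$ for an absolute constant $c>0$.

**Four elementary facts.** Fix $f=1_S$ with variance $V>0$. For $\|M\|\le1$, let $\mathcal E(M)=\mathbb E|f(y')-f(y)|$, where $y,y'$ are standard and jointly Gaussian with $\mathbb E\,y'y^\top=M$. Then $\Phi_S=\mathcal E(T)/(2V)$.

(a) We have $\mathcal E(MM')\le\mathcal E(M)+\mathcal E(M')$ by the triangle inequality, and $\mathcal E(M^\top)=\mathcal E(M)$ by symmetry.

(b) For $M=\operatorname{diag}(r_j)$, we have $\mathcal E(M)=2\sum_\nu\hat f(\nu)^2\big(1-\prod_jr_j^{\nu_j}\big)$. This is nonincreasing in each $r_j$ when all of them lie in $[0,1]$.

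(c) Both $\mathcal E(N_j(\theta))$ and $\mathcal E((\cos\theta)I)$ are subadditive in $\theta$. To see this, use the rotation $y\cos\theta+G\sin\theta$ in the relevant coordinates, with $G$ an independent copy of $y$.

(d) For $s\in[0,1]$, we have $\mathcal E(M)\le2\mathcal E(sM)$. Indeed, the Hermite component $f_l$ of degree $l$ contributes $2\|f_l\|_2^2(1-s^l\kappa_l)$ to $\mathcal E(sM)$, where $\kappa_l\in[-1,1]$ does not depend on $s$. Moreover $1-\kappa_l\le2(1-s^l\kappa_l)$.

**Each coordinate has small influence.** Put $p=\mathcal E(T_0)$. By (d), it suffices to bound $p/V$ from below. We may assume $p\le V\sqrt{\log n}/n^2$.

Since $T_0^\top T_0=N_1(\alpha)^2$, facts (a) and (b) give $\mathcal E(N_1(\alpha))\le2p$. Take $y'$ with cross-covariance $N_1(\alpha)$ to $y$, and compare both $f(Ry')$ and $f(y')$ with $f(y)$. This gives $\mathcal E(R)\le3p$. By (c), $\mathcal E(N_1(\pi/2))\le2np$. Conjugating by powers of $R$ and using (a), we get
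$$\mathcal E(N_j(\pi/2))\le8np\qquad\text{for all }j.$$

**Low degrees carry little variance.** Let $g_j$ be $f$ minus its average over coordinate $j$. Then $|g_j|\le1$ and $\mathbb E|g_j|\le8np$. The Hermite expansion of $g_j$ consists of the terms of $f$ with $\nu_j\ge1$. Summing (16) over $j$ gives
$$\sum_{\nu\ne0}2^{-|\nu|}\hat f(\nu)^2\le n(8np)^{4/3}\le16Vn^{-1/3}(\log n)^{2/3}.$$
The degrees $1\le|\nu|\le\frac14\log n$ therefore carry variance at most $16Vn^{-1/12}(\log n)^{2/3}$. For large $n$ this is at most $V/2$.

Let $l=\lceil n/\sqrt{\log n}\rceil$ and $\theta=l\alpha$, so that $(\log n)^{-1/2}\le\theta\le\pi/2$. Using $\cos\theta\le e^{-\theta^2/2}$ and facts (b), (c), (a) in turn,
$$(1-e^{-1/8})V\le\mathcal E((\cos\theta)I)\le l\,\mathcal E(T_0^n)\le l\,n\,p.$$
Hence $p\ge cV\sqrt{\log n}/n^2$, which proves the first claim.

**One linear functional.** For a unit vector $v$ and a suitable choice of sign,
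$$\delta^2:=2(1-|\langle v,Tv\rangle|)=\|v\pm Tv\|^2+1-\|Tv\|^2.$$
We have $1-\|Tv\|^2\ge v(1)^2\sin^2\alpha\ge v(1)^2/n^2$, so $|v(1)|\le n\delta$. Also $|v(j+1)|\le|v(j)|+|(v\pm Tv)(j+1)|$. Every coordinate is therefore at most $n\delta+\sqrt n\,\delta\le2n\delta$ in absolute value. Since $\|v\|=1$, this gives $\delta\ge\frac12n^{-3/2}$.

The pair $(\langle v,y_0\rangle,\langle v,y_1\rangle)$ has the law (1) of a scalar system. Its steering time is $\lceil\pi/(2\arccos|\langle v,Tv\rangle|)\rceil\le\pi/\delta$. Theorem 5 gives $\Phi_S\ge\delta/\pi$ for every set determined by $\langle v,y\rangle$. ∎

## VII. Conclusion and Future Work

The narrowest bottleneck of a stable linear Gaussian system is determined by the steering time of (9), up to a square-root logarithm that cannot be removed. Large Jordan blocks have the narrowest bottlenecks that their dimension and spectral radius allow. For orthogonal sums of such blocks, these bottlenecks already occur inside a single invariant subspace.

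Three questions remain open. Theorem 3 is exact only while $L_k\le\pi/2$, and we do not know the optimal sets over longer horizons when all their measures are prescribed. The level sets used in Theorem 5 may have small measure, so we do not know whether its upper bound holds for sets of measure $1/2$. Finally, reaching a given target in (9) is a convex feasibility problem, but we have no efficient algorithm for finding the worst target and hence for computing $k^*$.
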